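# THE COMPUTATIONAL PRICE OF UTILITIES IN ENTMAX-GATED CHOICE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference-driven counting process models explain each event as a two-stage choice: an $\alpha$-entmax gate shortlists time-location pairs, and a utility vector reweights the shortlist. This paper asks how far their statistical guarantee can be improved into an efficient algorithm. Let $R$ be the range of the utilities. For every $\alpha>1$, we construct one-class models, with shortlists of at most three options, on which a polynomial-time learner needs $\Omega(e^R)$ events unless learning parity with noise (LPN) is easy. An unconditional analogue holds for statistical queries. Without a time limit, a number of events linear in $R$ suffices. For one class, known utilities and $1<\alpha\le2$, the factor $e^R$ is optimal up to polynomial factors. For one sparsemax class ($\alpha=2$) with unknown utilities, we give a learner whose time is polynomial in $e^R$, the model size and the inverse accuracy. Assuming LPN is hard, logarithmic utility range is therefore the threshold for learning such a class in polynomial time. Our learner does not maximize the likelihood. For one class and $1<\alpha\le2$, we show that approximating the maximum likelihood is NP-hard at every fixed positive utility range.

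## 1 INTRODUCTION

Counts of crimes or bicycle rentals record many individual decisions about where and when to act. The paper *Preference-Driven Spatial-Temporal Counting Process Models*, cited below as [PD], models these decisions with latent classes. Each class forms a consideration set through a sparse gate and then chooses within it using learnable utilities. Theorem 1 of [PD] states a generalization bound whose explicit dependence on the utility norm is linear. The model is fitted by gradient methods on the likelihood.

A generalization bound does not say that a good predictor can be found. It is natural to hope for an efficient algorithm with a comparable guarantee, at least for one class. With a softmax gate, the one-class log-likelihood is concave. With a sparsemax gate, it is concave in the scores when the utilities are equal, and concave in the utilities when the scores are fixed.

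We show that combining the two stages changes the problem. The gate can admit an option that the utility stage almost never selects. That option still raises the threshold of the gate, which changes the odds between the other options. The data then show the result of a computation while concealing its intermediate steps.

We make three contributions, all concerning a single class with a context-independent utility vector.

1. For every $\alpha>1$, polynomial-time learners need $\Omega(e^R)$ events if LPN is hard. This holds even when the utilities are known and any predictor is allowed (Theorem 1).
2. For $1<\alpha\le2$, approximate likelihood maximization is NP-hard even when $R$ is a small constant (Theorem 2).
3. The first bound is tight. Its factor $e^R$ is attained for known utilities and $1<\alpha\le2$ (Theorem 3). For $\alpha=2$, a factor $e^{O(R)}$ suffices when both stages are unknown (Theorem 4).

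## 2 RELATED WORK

**Sparse Choice Models** Sparsemax and entmax are due to Martins & Astudillo (2016) and Peters et al. (2019). A gate on its own can be fitted with a convex Fenchel–Young loss (Blondel et al., 2020), an approach that Lin et al. (2026) develop for perturbed utility models. Multiplying probabilities by option-specific weights is formally the same as choice-based sampling. Known weights can be undone by reweighting (Manski & Lerman, 1977) or rejection (Zadrozny et al., 2003), and Theorem 3 uses the latter idea. *We know of no earlier computational lower bound for the model of [PD], and of no earlier efficient distribution-free learner when both stages are unknown.*

**Hardness of Learning** Noisy parities are a standard source of hardness (Blum et al., 2003). The statistical query model and its Fourier lower bound come from Kearns (1998) and Blum et al. (1994). Computing parity with one unit per value of a sum is folklore. Decatur et al. (2000) showed that efficient learners can need more samples than unrestricted ones, and Pitt & Valiant (1988) showed that requiring an output inside the model can cause NP-hardness. In logistic regression, improper prediction removes an exponential dependence on the norm (Foster et al., 2018). *In the gated model, the exponential dependence survives improper prediction.*

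**Learning by Residual Correction** The outer loop of our main algorithm is the correction procedure used for multicalibration (Hébert-Johnson et al., 2018). Using a monotone link to prove progress goes back to Kalai & Sastry (2009) and Kakade et al. (2011). *Our new ingredient is a residual test that stays a low-degree polynomial for sparsemax despite the unknown utilities.*

## 3 BACKGROUND

### 3.1 THE GATED CHOICE MODEL

Fix $\alpha>1$ and put $\gamma=\alpha-1$. Constants, including those in $O(\cdot)$, may depend on $\alpha$. For scores $y\in\mathbb R^M$, define the gate

$$G_m(y)=[y_m-\tau(y)]_+^{1/\gamma},\qquad \tau(y)\text{ chosen so that }\sum_mG_m(y)=1. \tag{1}$$

Thus $\alpha\text{-entmax}(z)=G(\gamma z)$. The support of the gate is the *consideration set*. Given a context $X\in[-1,1]^{M\times D}$, one class chooses option $Y=m$ with probability

$$P_m(X)=\frac{g_me^{U_m}}{\sum_jg_je^{U_j}},\qquad g=G(Xw). \tag{2}$$

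This is the model of [PD] with $H=1$. There, $z=AW_A(BW_B)^\top\mathbf 1$ is linear in $W_AW_B^\top$, so $\gamma z$ has the form $Xw$. Conversely, fixing $A=X$ and $B=e_1e_1^\top$ gives exactly the score maps $X\mapsto Xw$.

A model has *size* $S\ge2$ if $M,D,\|w\|_1\le S$. It has *range* $R$ if $U\in[0,R]^M$. Adding a constant to $U$ leaves (2) unchanged.

### 3.2 EFFICIENT LEARNING

A learner knows $\alpha,S,R$ and receives $N$ independent events $(X,Y)$ from (2). The distribution of $X$ is arbitrary. The learner has *error* $\varepsilon$ if, with probability at least $2/3$, it outputs a predictor $\hat P$ with

$$\mathbb E_X\,\mathrm{TV}\big(\hat P(X),P(X)\big)\le\varepsilon .$$

It is *proper* if it outputs parameters $(w,U)$. Running time includes the time to evaluate $\hat P$. In upper bounds, arithmetic, elementary functions and evaluations of (1) have unit cost. For $\alpha=2$ and rational contexts, Theorem 4 also holds in bit complexity.

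A *statistical query* (SQ) learner submits functions $\phi(X,Y)\in[-1,1]$ and receives their expectations up to a tolerance $\xi\in(0,1]$.

In $\mathrm{LPN}_n$, one receives independent pairs $(x,\langle\sigma,x\rangle+e\bmod2)$, with $x$ uniform on $\{0,1\}^n$ and $e\sim\mathrm{Bernoulli}(1/4)$. The *LPN assumption* says that no randomized polynomial-time algorithm recovers every secret $\sigma\in\{0,1\}^n$ with probability at least $1/2$.

## 4 OUR CONSTRUCTION: OPTIONS THAT ARE CONSIDERED BUT RARELY CHOSEN

**Options and Utilities** There are two *main* options, $+$ and $-$, each with utility $R$. For every even $j\in\{0,\dots,n\}$ there is a *decoy* with utility $0$. The main options have the fixed scores

$$y_+=(5/8)^\gamma,\qquad y_-=(3/8)^\gamma .$$

As $\tau$ increases through $[0,y_-)$, the ratio $\big((y_+-\tau)/(y_--\tau)\big)^{1/\gamma}$ increases continuously from $5/3$ to infinity. Let $\tau_*\in(0,y_-)$ be the point where it equals $7$, and set

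$$\omega=(y_+-\tau_*)^{1/\gamma}+(y_--\tau_*)^{1/\gamma}\in(0,1),\qquad h=\tau_*+(1-\omega)^\gamma\in(0,2).$$

These constants depend only on $\alpha$.

**Embedding a Parity** Draw $x$ uniformly from $\{0,1\}^n$. For a secret $\sigma$, let $t=\sum_i\sigma_ix_i$. Decoy $j$ receives the score

$$y_j=h-3(t-j)^2=h-3\sum_{i,l}\sigma_i\sigma_l\,x_ix_l+6n\sum_i\sigma_i\,\frac{jx_i}{n}-3n^2\Big(\frac jn\Big)^2. \tag{3}$$

This is linear in the features $1$, $x_ix_l$, $jx_i/n$ and $(j/n)^2$, which lie in $[0,1]$ and do not depend on $\sigma$. Each main option uses one indicator feature of its own. The resulting model $P^\sigma$ has size $S=16n^2$.

**Choice Probabilities** Every decoy $j\ne t$ has score below $-1$. Substituting in (1) gives:

| | threshold | $g_+$ | $g_-$ | decoy gates |
|---|---|---|---|---|
| $t$ odd | $0$ | $5/8$ | $3/8$ | all zero |
| $t$ even | $\tau_*$ | $7\omega/8$ | $\omega/8$ | $1-\omega$ on decoy $t$ |

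A decoy is therefore chosen with probability at most $\delta:=e^{-R}/\omega$. Let $Q^\sigma$ be the distribution on the main options with

$$Q^\sigma_+(x)=\tfrac34+\tfrac18\chi_\sigma(x),\qquad\chi_\sigma(x)=(-1)^t .$$

It equals $P^\sigma$ conditioned on choosing a main option, so

$$\mathrm{TV}\big(P^\sigma(x),Q^\sigma(x)\big)\le\delta\quad\text{for every }x. \tag{4}$$

An event at a decoy reveals $t$ exactly. Until such an event occurs, the learner sees only a noisy parity.

## 5 LOWER BOUND ANALYSIS

We first consider learners that may output any predictor.

**Theorem 1.** *Fix $\alpha>1$ and let $c=\min\{\omega/100,\,1-\omega\}$. For $n\ge2$, the models $P^\sigma$ have consideration sets of size at most three, and every positive gate is at least $c$. Suppose a learner has error $1/100$ on all of them. It may know $U$ and the distribution of $X$.*

*(a) If it runs in time $T$ and uses $1\le N\le ce^R$ events, then $\mathrm{LPN}_n$ can be solved in time $T\cdot\mathrm{poly}(n)$.*

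*(b) If it is an SQ learner with tolerance $\xi\ge e^{-R}/c$, then it makes at least $\xi^22^n$ queries.*

The bound in [PD] involves the size of the consideration set, the inverse of the smallest positive gate, and norms of the features and parameters. At our models the first two are constants, and the norms are polynomial in $n$ and $R$. In particular, $\|U\|_2=\sqrt2R$. Under the LPN assumption, no learner can therefore run in time polynomial in these quantities and the dimensions.

Theorem 1 applies to any number of latent classes, since a mixture can have identical classes. By Pinsker's inequality, it also applies to learners with excess log-loss at most $2\cdot10^{-4}$.

Learners that fit the model's own parameters meet an obstacle at much smaller ranges.

**Theorem 2.** *Fix $1<\alpha\le2$ and $R_0>0$. There is $\varepsilon_0>0$ such that, given a list of contexts with rational target distributions, it is NP-hard to distinguish the following cases.*

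- *Some one-class model of polynomial size and range $R_0$ matches every target exactly, with consideration sets of size two.*
- *Every one-class model, of any size and range, has average total variation distance at least $\varepsilon_0$ from the targets.*

*Consequently, it is NP-hard to approximate the maximum one-class log-likelihood per event within some additive constant. Unless $\mathrm{NP}=\mathrm{RP}$, no proper polynomial-time learner has error $\varepsilon_0/2$ at range $R_0$.*

## 6 UPPER BOUND ANALYSIS

For $0<\varepsilon\le1/2$, write $\Lambda=R+\log(S/\varepsilon)$. The next result shows that the obstacle in Theorem 1 is computational, and that its exponent cannot be raised.

**Theorem 3.** *Consider one-class models of size $S$ and range $R$.*

*(a) For every $\alpha>1$, maximum likelihood has error $\varepsilon$ from $O(S\Lambda/\varepsilon^2)$ events.*

*(b) For $1<\alpha\le2$ and known $U$, error $\varepsilon$ can be achieved from $N=O(e^RS\Lambda/\varepsilon^2)$ events in time $\mathrm{poly}(N)$.*

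For example, take $1<\alpha\le2$, known utilities, $\varepsilon=1/100$ and $R=k\log S$ with $k$ fixed. Then $O(S\log S)$ events contain enough information. A polynomial-time learner can succeed with $O(S^{k+1}\log S)$ events, but under the LPN assumption it cannot succeed with $cS^k$.

When the utilities are unknown, Theorem 2 rules out efficient proper learning unless $\mathrm{NP}=\mathrm{RP}$. Efficient prediction is nevertheless possible for sparsemax.

**Theorem 4.** *Consider one-class models of size $S$ and range $R$, with both $w$ and $U$ unknown. Algorithm 1 in Appendix A has error $\varepsilon$. Its time and sample size are*

$$\mathrm{poly}(S,e^R,1/\varepsilon)\quad\text{if }\alpha=2,\qquad\qquad S^{O(e^R\Lambda)}\quad\text{if }1<\alpha<2 .$$

*It is an SQ learner whose number of queries and inverse tolerance obey the same bounds.*

Theorems 1(a) and 4 together locate the threshold.

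**Corollary 5.** *Let $\alpha=2$, and let $R=R(S)$ be efficiently computable. One class can be learned in time $\mathrm{poly}(S,1/\varepsilon)$ if $R=O(\log S)$. Under the LPN assumption, it cannot if $R/\log S\to\infty$.*

Indeed, in the second case any polynomial number of events is eventually at most $ce^R$.

## 7 CONCLUSION

For one entmax-gated class, the utility range costs at most a linear factor in information. Under the LPN assumption, it costs polynomial-time learners an exponential factor. We matched this factor for known utilities and $1<\alpha\le2$, and matched it up to the constant in the exponent for sparsemax with unknown utilities.

The upper bounds assume well-specified data, one class and context-independent utilities. For $1<\alpha<2$ with unknown utilities, our learner is only quasi-polynomial even at constant range. We do not know whether polynomial time is possible there.

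## APPENDIX OVERVIEW

Appendix A specifies the learner of Theorem 4. Appendix B proves the four theorems.

## A ALGORITHM DETAILS

If $\alpha=2$, set $k=1$. If $1<\alpha<2$, let $k=O(e^R\Lambda)$ be the least positive integer with

$$(1-e^{-R})^k\le\frac{\gamma e^{-5R}\varepsilon^2}{4S^2}. \tag{5}$$

Let $K=6S^{k+3}$, and let $\xi$ be the largest power of $1/2$ not exceeding $\gamma e^{-5R}\varepsilon^2/(8SK)$.

The dictionary $\mathcal D$ consists of the following functions of a context $X$ and a forecast $p$ in the probability simplex:

$$\varphi(X,p)=\pm\,p_{i_1}\cdots p_{i_r}\,X_{jl}\,e_m\qquad\text{and}\qquad\varphi(X,p)=\pm\,p_{i_1}\cdots p_{i_r}\,p_j^\gamma\,e_m .$$

Here $0\le r\le k+1$, the indices are arbitrary, and $e_m$ is a standard basis vector. Thus $|\mathcal D|=S^{O(k)}$ and $\|\varphi\|_2\le1$.

**Algorithm 1** Learning with Unknown Utilities

1. Let $p(X)$ be the uniform distribution for every $X$.
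2. For every $\varphi\in\mathcal D$, estimate $C(\varphi)=\mathbb E\langle\varphi(X,p(X)),\,e_Y-p(X)\rangle$ within $\xi$.
3. If every estimate is below $3\xi$, output $p$.
4. Otherwise, take $\varphi$ with the largest estimate. Replace $p(X)$ by the Euclidean projection of $p(X)+2\xi\,\varphi(X,p(X))$ onto the simplex.
5. Round the result to a fixed rational grid in the simplex, moving it by at most $\xi^2$ in Euclidean norm. Return to step 2.

The predictor is stored as its list of updates.

## B THEORETICAL DETAILS

### B.1 PROPERTIES OF THE GATE

Powers of vectors and the product $\odot$ act coordinatewise.

**Lemma 1.** *Let $g=G(y)$.*

*(i) The threshold $\tau$ is 1-Lipschitz in $\ell_\infty$, and $\tau(y)\ge\max_my_m-1$.*

*(ii) If $\gamma\le1$, then $\tau$ is convex. The probability vector proportional to $g_m^{1-\gamma}\mathbf 1\{g_m>0\}$ is a subgradient at $y$.*

*(iii) If $\gamma\le1$, then $\langle y-q^\gamma,\,g-q\rangle\ge\gamma\|g-q\|_2^2$ for every probability vector $q$.*

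*Proof.* (i) The map $\tau$ is monotone and satisfies $\tau(y+r\mathbf 1)=\tau(y)+r$, which gives the Lipschitz bound. The inequality restates $g_m\le1$.

(ii) The function $\Phi(y,r)=\sum_m[y_m-r]_+^{1/\gamma}$ is convex, and $\{\Phi\le1\}$ is the epigraph of $\tau$. Apply the subgradient inequality for $\Phi$ to $(y,\tau(y))$ and $(y',\tau(y'))$. Both have value $1$, which gives the stated subgradient.

(iii) Write $y-\tau\mathbf 1=g^\gamma-d$, where $d\ge0$ and $\langle d,g\rangle=0$. The coordinates of $g-q$ sum to zero, so the left side equals $\langle g^\gamma-q^\gamma,g-q\rangle+\langle d,q\rangle$. The second term is nonnegative, and $u^\gamma$ has derivative at least $\gamma$ on $(0,1]$. $\square$

We use two more facts. Put $\lambda_m=e^{-U_m}\in[e^{-R},1]$ and $s=\langle\lambda,P\rangle$. By (2),

$$\lambda\odot P=s\,g,\qquad s=1\Big/\sum_jg_je^{U_j}\in[e^{-R},1]. \tag{6}$$

Also, for nonzero vectors in any normed space,

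$$\Big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u\|}. \tag{7}$$

### B.2 PROOF OF THEOREM 1

The claims about the gates follow from the table in Section 4. The hypothesis of either part implies $\delta\le1/100$.

Given a predictor $\hat P$, let $\hat\chi(x)=1$ if $\hat P_+(x)\ge3/4$, and $\hat\chi(x)=-1$ otherwise. Suppose $\hat P$ has expected total variation distance at most $1/100$ from $P^\sigma$. Then $\mathbb E|\hat P_+-Q^\sigma_+|\le1/50$ by (4). A wrong sign forces $|\hat P_+-Q_+^\sigma|\ge1/8$, so

$$\Pr_x[\hat\chi(x)\ne\chi_\sigma(x)]\le0.16. \tag{8}$$

**(a)** Convert an LPN sample $(x,\ell)$ into an event as follows. Build the context from $x$. If $\ell=0$, choose $+$. If $\ell=1$, choose a main option uniformly. The probability of $+$ is $7/8$ for even $t$ and $5/8$ for odd $t$, so the event follows $Q^\sigma$ exactly.

By (4), $N$ such events are within total variation $N\delta\le1/100$ of $N$ events from $P^\sigma$. Run the learner on them, stopping it and every evaluation of its predictor after $T$ steps. Then (8) holds with probability at least $2/3-1/100$.

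In that case, for each $i$ and uniform $x$, the product $\hat\chi(x)\hat\chi(x\oplus e_i)$ equals $(-1)^{\sigma_i}$ with probability at least $0.68$. Majority votes over $O(\log n)$ draws per coordinate recover all of $\sigma$ with probability at least $0.9$. The overall success probability exceeds $1/2$.

**(b)** Let $\bar Q$ choose $+$ with probability $3/4$ and $-$ otherwise, independently of $x$. For any query $\phi$,

$$\mathbb E_{Q^\sigma}\phi-\mathbb E_{\bar Q}\phi=\tfrac18\,\mathbb E_x\big[\chi_\sigma(x)\big(\phi(x,+)-\phi(x,-)\big)\big].$$

By Parseval's identity, the squares of these differences sum over $\sigma$ to at most $1/16$. So at most $1/(4\xi^2)$ of them exceed $\xi/2$ in absolute value. Moreover, $|\mathbb E_{P^\sigma}\phi-\mathbb E_{Q^\sigma}\phi|\le2\delta\le\xi/2$. Hence $\mathbb E_{\bar Q}\phi$ is a valid answer for all but $1/(4\xi^2)$ secrets. Let the oracle give this answer whenever it is valid.

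Fix the learner's randomness and suppose it makes at most $q$ queries. For all but $q/(4\xi^2)$ secrets, it sees the same answers and outputs the same predictor. Distinct parities disagree on half the cube, so this predictor satisfies (8) for at most one secret. Averaging over the randomness gives

$$\tfrac23\,2^n\le\frac q{4\xi^2}+1 .$$

For $n\ge2$ this implies $q\ge\xi^22^n$. $\square$

### B.3 PROOF OF THEOREM 2

Suppose two options have scores $\Delta$ and $0$, and all others have score at most $-1$. By Lemma 1(i), the others have gate zero. Both options are considered exactly when $|\Delta|<1$. Their gates $p$ and $1-p$ then satisfy $p^\gamma-(1-p)^\gamma=\Delta$. Define $\psi(\Delta)=\log(p/(1-p))$. This is an odd increasing homeomorphism from $(-1,1)$ onto $\mathbb R$.

**Lemma 2.** *For $\gamma\le1$ and $0<b<1$, the function $\Psi_b(u)=\psi(u+b)-\psi(u-b)$ on $|u|<1-b$ is even and strictly increasing in $|u|$. It tends to infinity at the endpoints.*

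*Proof.* Differentiation gives

$$1/\psi'(\Delta)=\gamma\big(p^\gamma(1-p)+(1-p)^\gamma p\big).$$

The function $p^\gamma-p^{\gamma+1}$ is strictly concave. So the right side is strictly concave and symmetric about $p=1/2$, and $\psi'$ is strictly increasing in $|\Delta|$. For $u>0$ we have $|u+b|>|u-b|$, hence $\Psi_b'(u)>0$. Evenness and the limit follow because $\psi$ is odd and unbounded. $\square$

**Constants** Put $b=\psi^{-1}(\log2)$, so that $\Psi_b(0)=2\log2$. For rational $\rho>2$, let $a>0$ solve $\Psi_b(a)=2\log\rho$. As $\rho\downarrow2$, we have $a\to0$ and $\log\rho-\psi(b\pm a)\to0$. Fix $\rho$ so that both of the latter numbers have absolute value at most $R_0/2$. Fix an integer $J$ with $Jb\ge2$ and $J(1.5^\gamma-1)\ge1$.

**Source problem** The PCP theorem (Arora et al., 1998) gives $\delta_0>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a $\delta_0$ fraction of the clauses. Apply the standard replacement of each clause $\ell_1\vee\ell_2\vee\ell_3$ by the triples

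$$(\neg\ell_1,u_1,u_2),\qquad(u_2,\ell_2,u_3),\qquad(u_3,u_4,\neg\ell_3),$$

with fresh variables $u_1,\dots,u_4$. Each triple must contain exactly one true literal. All three can be satisfied exactly when the clause is true, so the new instance has gap $\delta_0/3$.

**Reduction** Add an extra variable $*$. Use a parameter $w_0$, and a parameter $w_i$ for every variable $i$, including $*$. The options are two reference options $o,r$ and one option per variable.

Write $[m,L,\theta]$ for the following context and target. Option $m$ has the linear score $L(w)$, option $o$ has score $0$, and every other option has score $-Jw_0$. The target is supported on $\{m,o\}$ with odds $\theta:1$. For each triple, list eleven contexts:

- $[r,0,1]$ and $[r,w_0,2]$;
- $[i,w_i+w_0,\rho]$ and $[i,w_i-w_0,1/\rho]$, for its three variables and for $i=*$;
- $[r,\ \pm w_i\pm w_j\pm w_l+w_*,\ 1]$, with the variables and signs of its three literals.

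Dividing the features by $J$ and multiplying $w$ by $J$ places all features in $[-1,1]$.

**Completeness** Given a satisfying assignment, set $w_0=b$ and $w_*=a$. Set $w_i=a$ for true variables and $w_i=-a$ for false ones. Put

$$U_o=U_r=0,\qquad U_i=\log\rho-\psi(w_i+b).$$

Since $Jb\ge2$, only the two named options are considered. The first two contexts match their targets by the choice of $b$. The variable contexts match because $\Psi_b(\pm a)=2\log\rho$. The last context matches because its score is $a-a-a+a=0$. After a shift, $U$ has range $R_0$. The size is linear in the number of variables.

**Soundness** Suppose some $(w,U)$ matches all eleven targets of a triple within total variation $\eta$. Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly over instances and parameters. For small $\eta$, both named options have positive gates in each context, and their log-odds of being chosen are $\log\theta+o(1)$.

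In the first context the two gates are equal, so $U_r-U_o=o(1)$. In the second, therefore, $g_r/g_o=2+o(1)\ge1.5$. Its threshold $\tau$ is negative because $g_o>0$, and

$$g_r/g_o=(1+w_0/|\tau|)^{1/\gamma}.$$

Thus $w_0\ge(1.5^\gamma-1)|\tau|$, and so $-Jw_0\le\tau$. All other gates in this context vanish. It follows that $\psi(w_0)=\log2+o(1)$, and hence $w_0=b+o(1)$.

Now $Jw_0\ge1$, so only the two named options are considered in each context. Subtracting the log-odds in the two contexts of variable $i$ gives

$$\Psi_{w_0}(w_i)=2\log\rho+o(1).$$

For any small fixed $\zeta>0$, the values $\Psi_{w_0}(a\pm\zeta)$ tend to $\Psi_b(a\pm\zeta)$, which lie strictly on opposite sides of $2\log\rho$. Lemma 2 therefore gives $|w_i|=a+o(1)$.

The last context gives $\pm w_i\pm w_j\pm w_l+w_*=o(1)$. Once $\eta$ is at most a constant $\eta_0=\eta_0(\alpha,R_0)>0$, exactly two of these four terms must be positive. Hence exactly one literal term has the sign of $w_*$. The assignment that makes $i$ true if and only if $w_iw_*>0$ satisfies the triple.

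This assignment does not depend on the triple. On a negative instance, at least a $\delta_0/3$ fraction of the triples must therefore contain a context with error above $\eta_0$. The average error is at least $\varepsilon_0=\delta_0\eta_0/33$.

**Consequences** Replace every context by the same constant number of events, with exactly the target frequencies. The log-likelihood per event is minus the average target entropy, minus the average KL divergence from target to model. The latter can be zero on positive instances. On negative instances it is at least $2\varepsilon_0^2$, by Pinsker's and Jensen's inequalities.

Finally, run a proper learner with error $\varepsilon_0/2$ on random draws from the list. Evaluate the average error of its output numerically, and accept if it is below $3\varepsilon_0/4$. This never accepts a negative instance and accepts a positive one with constant probability, which gives $\mathrm{NP}=\mathrm{RP}$. $\square$

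### B.4 PROOF OF THEOREM 3

We use the standard likelihood-ratio argument (Wong & Shen, 1995), modified to allow discarded events.

**Lemma 3.** *Let $\mathcal F$ be a class of conditional distributions on $M$ options, and let $p\in\mathcal F$. Consider $N$ i.i.d. events such that, given $X$, an event is kept and has label $m$ with probability $s(X)p_m(X)$. Let $\mathcal N\subseteq\mathcal F$ be a sup-norm $\eta$-net with $\eta=1/(MN^2)$.*

*With probability at least $0.9$, every $\hat p\in\mathcal F$ whose log-likelihood on the kept events is at least that of $p$ minus $1$ satisfies*

$$\mathcal H(\hat p):=\mathbb E\big[s\,\|\sqrt{\hat p}-\sqrt p\|_2^2\big]=O\Big(\frac{1+\log|\mathcal N|}{N}\Big).$$

*Proof.* For $f\in\mathcal N$, let

$$Z_f=\prod_{i\text{ kept}}\Big(\frac{f_{Y_i}(X_i)+\eta}{p_{Y_i}(X_i)}\Big)^{1/2}.$$

Each event contributes a factor whose expectation is at most

$$1-\mathbb Es+\mathbb E\Big[s\sum_m\sqrt{p_m(f_m+\eta)}\Big]\le1-\tfrac12\mathcal H(f)+\sqrt{M\eta}.$$

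Thus $\mathbb EZ_f\le e^{1-N\mathcal H(f)/2}$. By Markov's inequality and a union bound, with probability at least $0.9$ all $f\in\mathcal N$ satisfy $Z_f\le10|\mathcal N|e^{1-N\mathcal H(f)/2}$.

Choose $f$ within $\eta$ of $\hat p$. Then $Z_f\ge e^{-1/2}$, so $N\mathcal H(f)\le3+2\log(10|\mathcal N|)$. Finally, $\|\sqrt{\hat p}-\sqrt f\|_2^2\le M\eta$, which gives $\mathcal H(\hat p)\le2\mathcal H(f)+2/N^2$. $\square$

By Lemma 1(i),

$$\|G(Xw)-G(Xw')\|_\infty=O\big(\|w-w'\|_1^{\min\{1,1/\gamma\}}\big).$$

The gates with $\|w\|_1\le2S$ therefore have an $\eta$-net of log-size $O(S\log(S/\eta))$. By (7), changing every gate by at most $\eta'$ changes $P$ by at most $2Me^R\eta'$. Changing every utility by at most $\eta'$ changes $P$ by $O(\eta')$. So the full models have an $\eta$-net of log-size $O(S(R+\log(S/\eta)))$.

**(a)** Apply Lemma 3 to the full models, keeping every event. Since $\mathrm{TV}(p,q)\le\|\sqrt p-\sqrt q\|_2$, the squared error is $O(S(R+\log(SN))/N)$. The stated sample size follows.

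**(b)** Keep each event with probability $\lambda_Y$. By (6), Lemma 3 applies to the class of gates, with $p=g$. The log-likelihood of the kept events under the gate with parameter $w'$ is

$$\ell(w')=\frac1\gamma\sum_{i\text{ kept}}\log\big[(X_iw')_{Y_i}-\tau(X_iw')\big]_+ .$$

It is concave by Lemma 1(ii), with the value $-\infty$ allowed.

We check that it can be optimized to the required accuracy. With probability at least $0.9$, every kept event has true gate value at least $1/(10MN)$. Since $\gamma\le1$, the same lower bound holds for its bracket above at $w'=w$. Put $r_0=\gamma/(100MN^2)$. By Lemma 1(i), every $w'$ with $\|w'-w\|_1\le r_0$ satisfies

$$\ell(w')\ge\ell(w)+\frac N\gamma\log\Big(1-\frac\gamma{5N}\Big)\ge\ell(w)-\frac14 .$$

Run the ellipsoid method on $\|w'\|_1\le2S$. At each center, cut using the norm constraint if it is violated. Otherwise use a supergradient of a nonpositive bracket, if there is one, and a supergradient of $\ell$ if there is none. Lemma 1(ii) supplies these vectors.

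Until a feasible center reaches the value $\ell(w)-1/4$, every cut preserves the ball of radius $r_0$ around $w$. By the volume bound, such a center appears within $O(S^2\log(SN))$ steps. Return the best feasible center, with gate $\hat g$ and corresponding choice probabilities $\hat P$.

Apply (7) in $\ell_2$ to $u=\sqrt{g\odot e^U}$ and $u'=\sqrt{\hat g\odot e^U}$. Since $\|u\|_2^2=1/s$,

$$\|\sqrt{\hat P}-\sqrt P\|_2^2\le4e^R\,s\,\|\sqrt{\hat g}-\sqrt g\|_2^2 .$$

By Lemma 3, with probability at least $0.8$ the squared error is $O(e^RS\log(SN)/N)$. This gives the stated sample size. $\square$

### B.5 PROOF OF THEOREM 4

The main step is to show that the dictionary detects every inaccurate predictor.

**Lemma 4.** *For every model of size $S$ and range $R$, there is a nonnegative combination $F$ of elements of $\mathcal D$, with total weight at most $K$, such that for all $X$ and $p$,*

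$$\langle F(X,p),\,P(X)-p\rangle\ge\frac{\gamma e^{-5R}}S\Big(\mathrm{TV}(p,P(X))^2-\frac{\varepsilon^2}2\Big).$$

*Proof.* Write $y=Xw$ and $g=G(y)$. For the forecast $p$, define

$$\hat s=\langle\lambda,p\rangle\in[e^{-R},1],\qquad\hat g=(\lambda\odot p)/\hat s .$$

Thus $\hat g$ is the gate that would produce $p$ under the true utilities.

The binomial series gives $u^\gamma=1-\sum_{r\ge1}c_r(1-u)^r$ on $[0,1]$, with $c_r\ge0$ and $\sum_rc_r=1$. Let $T_k$ be its truncation at degree $k$, and let $\delta_k$ be the largest truncation error on $[e^{-R},1]$. If $\alpha=2$, then $T_1(u)=u$ and $\delta_1=0$. Otherwise $\delta_k\le(1-e^{-R})^k$. Define

$$v=T_k(\hat s)\,y-(\lambda\odot p)^\gamma,\qquad F_m=\lambda_m\sum_j\lambda_jp_j\,(v_m-v_j). \tag{9}$$

*Weight.* Expand (9) in the variables $p_i$, $p_i^\gamma$ and $X_{jl}$. The coefficients depend only on $(w,U)$. Since $1-\hat s=\sum_i(1-\lambda_i)p_i$, the absolute coefficients of $T_k(\hat s)$ sum to at most $2S^k$. Those of $v_m$ sum to at most $3S^{k+1}$, and those of $F_m$ to at most $6S^{k+2}$. Every signed monomial, placed in coordinate $m$, belongs to $\mathcal D$. Summing over $m$ gives total weight at most $K$.

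*Correlation.* We have $F_m=\hat s\lambda_m(v_m-\langle v,\hat g\rangle)$. Hence $\langle F,p\rangle=0$, and (6) gives

$$\langle F,P-p\rangle=s\hat s\,\langle v,\,g-\hat g\rangle .$$

Now write

$$v=\hat s^\gamma(y-\hat g^\gamma)+\big(T_k(\hat s)-\hat s^\gamma\big)y .$$

Apply Lemma 1(iii) to the first term. For the second, use $\|y\|_\infty\le S$ and $\|g-\hat g\|_1\le2$. Since $s,\hat s\in[e^{-R},1]$ and $\gamma\le1$,

$$\langle F,P-p\rangle\ge\gamma e^{-3R}\|g-\hat g\|_2^2-2S\delta_k .$$

The vectors $P$ and $p$ are the $\ell_1$-normalizations of $g\odot e^U$ and $\hat g\odot e^U$. So (7) gives $\mathrm{TV}(p,P)\le e^R\sqrt S\,\|g-\hat g\|_2$. Combining this with (5), or with $\delta_1=0$ when $\alpha=2$, proves the lemma. $\square$

Suppose first that every estimate in Algorithm 1 is within $\xi$ of its target.

**Accuracy** If the current predictor has error above $\varepsilon$, Lemma 4 and Jensen's inequality give

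$$\mathbb E\langle F(X,p(X)),\,P(X)-p(X)\rangle\ge\frac{\gamma e^{-5R}\varepsilon^2}{2S}\ge4K\xi .$$

Since $\mathbb E[e_Y\mid X]=P(X)$, some $\varphi\in\mathcal D$ has $C(\varphi)\ge4\xi$. Its estimate is at least $3\xi$, so the algorithm does not stop.

**Termination** Consider the potential $\mathbb E\|p(X)-P(X)\|_2^2$, which starts at most $1$. A selected function has $C(\varphi)\ge2\xi$. Projection onto the simplex does not increase the distance to $P(X)$, so step 4 changes the potential by at most

$$-4\xi\,C(\varphi)+4\xi^2\le-4\xi^2 .$$

The simplex has diameter $\sqrt2$, so rounding adds at most $2\sqrt2\,\xi^2<3\xi^2$. There are therefore at most $\xi^{-2}$ updates.

**Cost** Each $C(\varphi)$ is the expectation of a function with values in $[-1,1]$, so it is a statistical query. To use events instead, cap the number of updates at $\xi^{-2}$ and draw $O(\xi^{-2}\log(|\mathcal D|/\xi))$ fresh events per round. By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $2/3$.

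Training and evaluation take $\mathrm{poly}(|\mathcal D|,1/\xi)$ operations, which gives both bounds in the theorem. For $\alpha=2$, all updates use rational arithmetic, and the rounding keeps their bit lengths polynomial. $\square$
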